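# The Cost of Learning Small Context-Free Grammars from Structural Data

Claude

*Autonomous unpublished manuscript*

**abstract**

We study exact learning of context-free grammars by structural membership and equivalence queries, where conjectures are grammars and the teacher chooses the counter-examples. Fix a bound $d\ge2$ on the length of right-hand sides, and let $n$ bound the number of states of the minimum tree automaton for the structural description. The conjectures of Sakakibara's algorithm have at most $(1+o(1))n^d$ productions. We show that every algorithm asking polynomially many queries can be forced to conjecture $(1-o(1))n^d$ productions, even when the unknown grammar has only $O(\log^8 n)$.

If each query and each conjectured production costs one unit, the optimal cost for grammars with at most $s$ productions is $\Theta(n^d s\log s/\log n)$ for $\log^7 n\le s\le n$. In particular, grammars with $n$ productions already require time $\Omega(n^{d+1})$. For parenthesis languages, the exponent remains linear in $d$ even if arbitrary context-free conjectures are allowed. The lower bounds are unconditional and hold for randomized algorithms.

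## 1 Introduction

Sakakibara [14] shows how to learn any context-free grammar from queries about its unlabelled derivation trees. Let $n$ be the number of states of the minimum deterministic tree automaton for these trees, $d$ the maximum length of a right-hand side, and $m$ the maximum size of a counter-example. For fixed $d$, his algorithm LA asks $O(m^dn^{d+1})$ membership queries and makes at most $n$ conjectures. Each conjecture is a whole transition table, with up to $(1+o(1))n^d$ productions. However, the unknown grammar may be exponentially smaller than this table. One might therefore hope for a running time polynomial in $n$, $m$ and the size of the grammar, with an exponent independent of $d$.

In this paper, we rule this out and determine what can be achieved, for every fixed $d\ge2$ and a teacher who is free to choose counter-examples. An algorithm asking polynomially many queries cannot improve the worst-case size of LA's conjectures by any constant factor, even for grammars of polylogarithmic size (Theorem 5). For grammars with at most $s$ productions, $\log^7n\le s\le n$, the least possible total of queries and conjectured productions is $\Theta(n^ds\log s/\log n)$ (Theorem 6). Thus the exponent $d+1$ in [14] is already optimal for grammars with $n$ productions. These bounds carry over to parenthesis grammars. There the learner could also be allowed to conjecture arbitrary context-free grammars, which may split long productions, and we prove a lower bound of $n^{d/50}$ even then (Theorem 8).

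The proofs use lists of vectors. A small grammar can check one coordinate of a vector, but checking all coordinates takes a complete addition table. We construct a set of lists for which one random check per vector is almost always enough, while every exact grammar must check some vector completely.

Among earlier works, Drewes and Högberg [8] learn in time polynomial in the size of the partial transition table, and Kasprzik [12] learns residual tree automata, which can be smaller than deterministic ones. Angluin and Kharitonov [3] prove hardness for nondeterministic automata and context-free grammars. They use cryptographic assumptions and do not allow time polynomial in $n$. Marušić and Worrell [13] prove a query lower bound with exponent $d+1$ for multiplicity tree automata, but that bound is at most the size of the target. Our lower bounds far exceed the size of the target.

We use several known methods. A teacher who answers according to a set that no small conjecture describes appears in the work of Angluin [2], Hegedűs [10] and Hellerstein et al. [11]. Our upper bound adapts the halving method of [10, 11], which Chase and Freitag [7] apply to regular languages. Hiding isolated examples from membership queries goes back to [1, 4]. The proof of Theorem 8 uses a standard exchange of parts of derivation trees, as in [9]. The new ingredient is the family of grammars in Section 3.

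## 2 Preliminaries

Let $\Sigma=\{a,b\}$ and fix $d\ge2$. Constants in asymptotic notation may depend on $d$, and logarithms are to base 2.

A *skeleton* is an ordered tree whose leaves are labelled from $\Sigma$ and whose inner nodes are labelled $\sigma$. Its *size* is its number of nodes. A *context* is such a tree with one leaf replaced by a hole, and $e\#t$ is the result of putting $t$ in the hole of $e$. *Combs* are defined by
$$\langle t_1\rangle=t_1,\qquad \langle t_1,\dots,t_k\rangle=\sigma(\langle t_1,\dots,t_{k-1}\rangle,t_k).$$

As in [14], grammars are $\epsilon$-free and may have several start symbols. Passing to one start symbol at most doubles the number of productions. A nonterminal $A$ *derives* a skeleton if the skeleton results from a derivation tree with root $A$ by relabelling the inner nodes with $\sigma$. The *structural description* $K(G)$, written $S(D(G))$ in [14], is the set of skeletons derived by the start symbols.

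Tree automata are deterministic, frontier-to-root, and total on skeletons whose nodes have at most $d$ children. Terminals act as initial states and are not counted. We use two known facts.

* A set accepted by an automaton with $n$ states is the structural description of a grammar with at most $\sum_{k=1}^d(n+2)^k$ productions [14, Proposition 2].
* Let $M$ be a set of such skeletons, all of depth at least 1. Call $t,t'$ *equivalent for $M$* if $e\#t\in M\Leftrightarrow e\#t'\in M$ for every context $e$. If the skeletons of depth at least 1 fall into $n$ classes, then $M$ is accepted by an automaton with $n$ states [6].

Let $\mathcal G(n,s)$ be the class of grammars $G$ that have at most $s$ productions, have right-hand sides of length at most $d$, and have $K(G)$ accepted by an automaton with at most $n$ states.

A *structural membership query* asks whether a skeleton is in $K(G)$. A *structural equivalence query* submits a grammar $H$, the *conjecture*, whose right-hand sides may have any length. The teacher replies *yes* if $K(H)=K(G)$, and otherwise returns any skeleton in the symmetric difference. A learning algorithm is told $n$ and $s$, may be randomized, and must obtain *yes* to a conjecture with probability 1. A final output counts as a conjecture. An algorithm asks *polynomially many queries* if at every moment their number is polynomially bounded in $n$, $s$ and the size of the largest counter-example so far.

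The *cost* of a run is the number of queries plus the total number of productions in its conjectures. Each conjecture is written out, so a lower bound on cost is a lower bound on time. LA has cost $O(m^dn^{d+1})$.

**Proposition 1** *Let $F$ be a finite set of skeletons of depth at least 1, whose nodes have at most $d$ children. Suppose they have $u$ distinct subtrees of depth at least 1 in all. Adding $F$ to a structural description takes at most $u$ further productions and at most $u$ further states.*

Proof. For the grammar, use a new nonterminal with one production for each of the $u$ subtrees. For the automaton, give each of these subtrees a new state of its own, and let all other skeletons keep their old states. The new states of the children determine whether the parent is one of the $u$ subtrees, and if so which one. They also determine its old state. Q.E.D.

## 3 The hard grammars

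Let $V=\mathbb Z_{q_1}\times\dots\times\mathbb Z_{q_J}$, where each $q_j$ is 2 or 3. Write $v[j]$ for the $j$-th coordinate of $v$. Suppose we have a set of skeletons of depth at least 1, called *items*, and that each item $t$ has a *value* $\mathrm{val}(t)\in V$. Let $\mathrm{lead}(t)$ be the least $j$ with $\mathrm{val}(t)[j]\neq0$, or $J+1$ if $\mathrm{val}(t)=0$. We call this an *$(n_0,s_0)$-system* if the following hold.

1. No item has $\sigma(b,b)$ as a subtree.
2. There is an automaton with $n_0$ states whose state at $t$ determines whether $t$ is an item and, if so, determines $\mathrm{lead}(t)$.
3. There is a grammar with $s_0$ productions, with right-hand sides of length at most $d$, having nonterminals $X[j,j',\alpha,\beta]$ for all $j,j'\le J$, $\alpha\in\mathbb Z_{q_j}$ and $\beta\in\mathbb Z_{q_{j'}}$. This nonterminal derives exactly the items $t$ with $\mathrm{val}(t)[j]=\alpha$ and $\mathrm{val}(t)[j']=\beta$.

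Fix such a system and positive integers $w$ and $R$. A *list* is a comb $L=\langle b,b,t_1,\dots,t_R\rangle$ in which the $t_i$ are items. Put
$$j(L)=\min_i\mathrm{lead}(t_i),\qquad I(L)=\{i\mid \mathrm{lead}(t_i)=j(L)\}.$$
The list is *heavy* if $j(L)\le J$ and $|I(L)|\ge w$. A map $c:\{1,\dots,R\}\to\{1,\dots,J\}$ *catches* $L$ if $c(i)=j(L)$ for some $i\in I(L)$. We think of $c(i)$ as the coordinate checked in the $i$-th item. Define
$$T_*=\{L\mid L\text{ is a list that is not heavy}\},$$
$$T_c=T_*\cup\{L\mid L\text{ is a heavy list not caught by }c\}.$$

**Proposition 2** *(i) For each skeleton $t$ and uniformly random $c$, we have $\Pr[t\in T_c-T_*]\le e^{-w/J}$.*

*(ii) Every $T_c$ is accepted by an automaton with $n_0+O(JwR)$ states.*

*(iii) Every $T_c$ is the structural description of a grammar with $s_0+O(JwR)$ productions and right-hand sides of length at most $d$.*

Proof. (i) A heavy list escapes being caught with probability at most $(1-1/J)^w\le e^{-w/J}$.

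(ii) Skeletons not containing $\sigma(b,b)$ get their states from the automaton of condition 2. For items $t_1,\dots,t_i$ with $0\le i\le R$, the state of $\langle b,b,t_1,\dots,t_i\rangle$ records:

* the number $i$;
* the least lead $j$ among these items, taken to be $J+1$ when $i=0$;
* the number of these items with lead $j$, capped at $w$;
* whether some $t_{i'}$ with lead $j$ has $c(i')=j$.

This record can be updated from the lead of the next item. For $i=R$ it determines membership in $T_c$. All remaining skeletons get one dead state.

(iii) The grammar guesses a coordinate $j$. It reads coordinate $j$ of every item, and checks the earlier coordinates only where $c$ prescribes.

To the grammar of condition 3, add nonterminals $Y[j,i,k,f]$ for $1\le j\le J$, $0\le i\le R$, $0\le k\le w$ and $f\in\{0,1\}$. Add the productions
$$Y[j,0,0,0]\to bb,$$
$$Y[j,i,k',f']\to Y[j,i-1,k,f]\;X[j,c(i),\alpha,\beta]\qquad(1\le i\le R),$$
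subject to these rules:

* If $c(i)<j$, then $\beta=0$.
* If $\alpha=0$, then $(k',f')=(k,f)$.
* If $\alpha\ne0$, then $k'=\min(w,k+1)$. In this case $f'=1$ if $c(i)=j$, and $f'=f$ otherwise.

The start symbols are the $Y[j,R,k,f]$ satisfying both ($k<w$ or $f=0$) and ($k>0$ or $j=J$).

The start symbols derive only lists. For a list $L$, put $I_j=\{i\mid\mathrm{val}(t_i)[j]\ne0\}$. Then $L$ is derived with the guess $j$ exactly when the following three conditions hold.

(a) $\mathrm{val}(t_i)[c(i)]=0$ whenever $c(i)<j$.

(b) $|I_j|<w$, or no $i\in I_j$ has $c(i)=j$.

(c) $I_j\ne\emptyset$ or $j=J$.

If $j(L)=J+1$, then $L\in T_c$ and the guess $J$ succeeds. Otherwise $I_{j(L)}=I(L)$. A guess $j<j(L)$ violates (c). The guess $j=j(L)$ satisfies (a) and (c), and it satisfies (b) exactly when $L\in T_c$. If a guess $j>j(L)$ succeeds, then (a) shows that $c$ does not catch $L$, so $L\in T_c$. Hence exactly $T_c$ is derived. Q.E.D.

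Part (i) lets a teacher answer for a long time as if the unknown set were $T_*$. We also hide $r$ further skeletons, which the teacher reveals one at a time.

Fix a size bound $m_0$ and a set $W$ of skeletons of size at most $m_0$, none of which is a list. Call a conjecture $H$ *faithful* if $K(H)$ agrees with $T_*$ on every skeleton of size at most $m_0$ outside $W$. When $r=0$, we take $W=\emptyset$ and read $r/|W|$ as 0.

**Proposition 3** *Suppose an algorithm learns every set $T=T_c\cup\{g_1,\dots,g_r\}$ with $g_1,\dots,g_r\in W$. For each integer $Q\ge1$ there are such a set and a teacher for it with the following property. With probability at least*
$$1-Q\,(e^{-w/J}+r/|W|),$$
*the algorithm asks more than $Q$ queries or makes $r+1$ faithful conjectures. It does so before any conjecture is accepted and before it receives a counter-example of size greater than $m_0$.*

Proof. Choose $c,g_1,\dots,g_r$ uniformly and independently. Run the algorithm against the following simulation. The simulation keeps a counter $k$, initially 0, and we write $T^k=T_*\cup\{g_1,\dots,g_k\}$.

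1. A membership query is answered according to $T^k$.
2. If a conjecture disagrees with $T^k$ on a skeleton of size at most $m_0$, the first such skeleton in a fixed order is returned.
3. Any other conjecture is faithful. If $k<r$, return $g_{k+1}$ and increase $k$. If $k=r$, stop.

The simulation also stops when query number $Q+1$ is asked.

Condition on the algorithm's random choices and on the history up to a given query. These involve only $g_1,\dots,g_k$, so $c,g_{k+1},\dots,g_r$ are still uniform and independent.

An answer of kind 1 or 2 concerns a skeleton $t$ that is now fixed. It is correct for $T$ unless $t\in T-T^k$. By Proposition 2(i), this has probability at most $e^{-w/J}+r/|W|$. An answer of kind 3 is a correct counter-example unless $g_{k+1}\in\{g_1,\dots,g_k\}$, which has probability at most $r/|W|$.

At most $Q$ answers are given, so all are correct with at least the stated probability. By averaging, this remains true for some fixed $c,g_1,\dots,g_r$. The teacher follows the simulation until it stops or would give a wrong answer, and gives arbitrary correct answers afterwards. The simulation never accepts a conjecture. Hence, if all its answers are correct, the algorithm almost surely reaches one of the two stopping conditions. Q.E.D.

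Next we give a system for which faithful conjectures are large. Let $v_0=0$, and let $v_1,\dots,v_J$ be the unit vectors of $V$. The items of the *addition system* are defined as follows.

* The *atoms* $u_0=\sigma(a,a)$ and $u_i=\sigma(a,u_{i-1})$, $1\le i\le J$, are items, with $\mathrm{val}(u_i)=v_i$.
* If $t_1,\dots,t_d$ are items, so is $\sigma(t_1,\dots,t_d)$. Its value is the sum of theirs.

Put $p=|V|$. Condition 1 is clear. For condition 2, use one state per atom, one per value of a non-atomic item, and a dead state. For condition 3, let $U_{-1}$ stand for the terminal $a$, and take all productions
$$U_i\to a\,U_{i-1},\qquad X[j,j',v_i[j],v_i[j']]\to a\,U_{i-1}\qquad(0\le i\le J),$$
$$X\Big[j,j',\sum_h\alpha_h,\sum_h\beta_h\Big]\to X[j,j',\alpha_1,\beta_1]\cdots X[j,j',\alpha_d,\beta_d].$$
Thus $n_0=p+J+2$ and $s_0=O(J^3)$.

**Proposition 4** *In the addition system, let $R=Jw$, and let $m_0=CJR$ for a sufficiently large constant $C$. Every faithful conjecture has at least $p$ nonterminals and at least $p^d$ productions.*

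Proof. Each $v\in V$ is a sum of at most $2J$ unit vectors. Using $u_0$ to fill unused arguments, fix an item $\bar v$ of value $v$ and size $O(J)$. Every list below has size $O(JR)$, hence at most $m_0$.

Let $H$ be faithful. Call a nonterminal of $H$ *pure for $v$* if it derives $\bar v$ and derives no $\bar v'$ with $v'\ne v$.

Fix $(x_1,\dots,x_d)\in V^d$, put $y=-(x_1+\dots+x_d)$, and consider the item
$$t=\sigma\big(\sigma(\bar x_1,\dots,\bar x_d),\ \bar y,\ \underbrace{u_0,\dots,u_0}_{d-2}\big).$$
Its value is 0, so the list of $R$ copies of $t$ is in $T_*$. Fix a derivation tree of this list in $H$. Let $A_i\to B_{i1}\cdots B_{id}$ be the production used at the first child of the $i$-th copy. Then $B_{ih}$ derives $\bar x_h$.

We claim that for some $i$, each $B_{ih}$ is pure for $x_h$. Suppose not. Then for every $i$ there are $h$ and $v\ne x_h$ such that $B_{ih}$ derives $\bar v$. Substituting this derivation changes the value of the $i$-th item to $v-x_h\ne0$ and changes no other item.

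Among these $R=Jw$ substitutions, some $w$ produce items with the same lead. Perform those $w$ substitutions and no others. The result is a heavy list in $K(H)$, contrary to faithfulness. This proves the claim.

So for each of the $p^d$ tuples there is a production whose right-hand side consists of nonterminals pure for $x_1,\dots,x_d$, in that order. A nonterminal is pure for at most one vector. Hence these productions are distinct, and they contain at least $p$ nonterminals. Q.E.D.

## 4 The cost of learning

**Theorem 5** *Fix $d\ge2$, and let $\lambda$ be an integer with $\log n\le\lambda\le n^{1/3}$. There is $s=O(\lambda^2\log^4n)$ such that the following holds for all large $n$. For every algorithm that learns $\mathcal G(n,s)$ from structural queries, there are a grammar in this class and a teacher for which, with probability $1-o(1)$, the algorithm*

* *asks more than $2^\lambda$ queries, or*
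* *makes a conjecture with at least $(1-o(1))n$ nonterminals and $(1-o(1))n^d$ productions.*

*Until this happens, all counter-examples have size $O(\lambda\log^3n)$.*

Proof. Let $p$ be the largest number of the form $2^x3^y$, with integers $x,y\ge0$, that does not exceed $n-n^{3/4}$. Since $\log3$ is irrational, for every $\eta>0$ some finite set of its nonnegative multiples meets every arc of length $\eta$ modulo 1. Thus every sufficiently large real number exceeds some $x+y\log3$ by at most $\eta$. It follows that $p=(1-o(1))n$.

Use the addition system with $V=\mathbb Z_2^x\times\mathbb Z_3^y$, so that $J\le\log n$. Put $w=J\lambda$ and $R=Jw$. Then
$$JwR=J^4\lambda^2=o(n^{3/4}).$$
By Proposition 2, every $T_c$ is the structural description of a grammar in $\mathcal G(n,s)$ with $s=O(\lambda^2\log^4n)$.

Apply Proposition 3 with $r=0$, $Q=2^\lambda$ and $m_0=CJR=O(\lambda\log^3n)$. The failure probability is at most $(2/e)^\lambda=o(1)$. Proposition 4 gives the size of the faithful conjecture. Q.E.D.

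Take $\lambda=\lceil\log^2n\rceil$. Then the unknown grammar has $O(\log^8n)$ productions, and the first alternative requires more than $n^{\log n}$ queries. An algorithm asking polynomially many queries must therefore meet the second alternative, which matches the bound for LA within a factor $1+o(1)$.

We now determine how many such conjectures have to be paid for.

**Theorem 6** *Fix $d\ge2$, and let $\log^7n\le s\le n$. The optimal worst-case cost of learning $\mathcal G(n,s)$ from structural queries is*
$$\Theta\!\left(n^d\,\frac{s\log s}{\log n}\right).$$
*For every randomized algorithm, some grammar and teacher force the lower bound with probability at least $1-2/n$, while all counter-examples received have size $O(\log^4n)$. The upper bound is attained by a deterministic algorithm, for which no bound on computation time is claimed.*

Proof. *Lower bound.* Let $n$ be large. Use the addition system with $V=\mathbb Z_2^J$, where $n/4<p=2^J\le n/2$. Put
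$$w=J\lceil(d+2)\log n\rceil,\qquad R=Jw.$$
Then $m_0=CJR=O(\log^4n)$. Each $T_c$ has a grammar with $O(\log^6n)$ productions and an automaton with at most $n/2+O(\log^6n)$ states.

Put
$$h=\lfloor\log s\rfloor-4,\qquad z=\left\lceil\frac{(d+3)\log n}{h}\right\rceil,\qquad r=\left\lfloor\frac{s}{8z}\right\rfloor.$$
Then $r=\Theta(s\log s/\log n)$. Let $W$ consist of all combs $\langle y_1,\dots,y_z,b\rangle$ in which each $y_i$ is a comb of $h$ leaves. We have $|W|=2^{hz}\ge n^{d+3}$. The members of $W$ have size $O(\log n)$. None is a list, because the last child of its root is a leaf.

Any $r$ members of $W$ have at most $2^{h+1}+rz\le s/4$ distinct subtrees of depth at least 1. By Proposition 1, every set $T_c\cup\{g_1,\dots,g_r\}$ therefore has a grammar with at most $s/2$ productions and an automaton with at most $n$ states.

Apply Proposition 3 with $Q=rp^d\le n^{d+1}$. The failure probability is at most
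$$n^{d+1}\left(n^{-(d+2)}+n\cdot n^{-(d+3)}\right)=2/n.$$
Otherwise the algorithm asks more than $rp^d$ queries or, by Proposition 4, makes $r+1$ conjectures with at least $p^d$ productions each. In both cases its cost is at least $rp^d=\Omega(n^ds\log s/\log n)$.

*Upper bound.* Maintain the family $\mathcal V$ of sets $K(G)$, $G\in\mathcal G(n,s)$, that are consistent with the answers so far. A grammar with $s$ productions has at most $s$ useful nonterminals, so initially $\log|\mathcal V|=O(s\log s)$. Put $\eta=1/(4n)$ and repeat the following.

1. If some skeleton belongs to at least $\eta|\mathcal V|$ members of $\mathcal V$ and is absent from at least $\eta|\mathcal V|$ members, ask a membership query about it.
2. Otherwise, let $M$ be the set of skeletons belonging to more than half the members. Conjecture the grammar of the minimum automaton for $M$.

These steps are effective, because they involve only Boolean combinations of finitely many recognizable sets of trees.

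In step 2, on each skeleton fewer than $\eta|\mathcal V|$ members disagree with $M$. We claim that the minimum automaton for $M$ has fewer than $2n$ states. Suppose instead that $t_1,\dots,t_{2n}$ have depth at least 1 and are pairwise inequivalent for $M$. Choose a separating context for each pair.

A member of $\mathcal V$ for which a given pair is equivalent must disagree with $M$ on one of the two resulting skeletons. The average number of equivalent pairs, over the members of $\mathcal V$, is therefore at most
$$\binom{2n}{2}\,2\eta<n.$$
But each member divides the $2n$ skeletons into at most $n$ classes, and so has at least $n$ equivalent pairs. This contradiction proves the claim. Each conjecture thus has $O(n^d)$ productions.

Step 1 multiplies $|\mathcal V|$ by at most $1-\eta$, so it occurs $O(ns\log s)$ times. A counter-example in step 2 multiplies $|\mathcal V|$ by less than $\eta$, so there are $O(s\log s/\log n)$ conjectures. Since $d\ge2$, the total cost is $O(n^ds\log s/\log n)$. Q.E.D.

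For $s=n$ the lower bound is $\Omega(n^{d+1})$, and it is incurred while $m=O(\log^4n)$. The bound $O(m^dn^{d+1})$ for LA is then tight up to a polylogarithmic factor.

## 5 Parenthesis grammars

Let $[G]$ be the parenthesis grammar obtained from $G$ by replacing each production $A\to\alpha$ with $A\to[\alpha]$. Its sentences are the *bracket strings* of the skeletons in $K(G)$, obtained by writing $\sigma(t_1,\dots,t_k)$ as $[t_1\cdots t_k]$. Its own structural description needs at most one more state than $K(G)$.

A bracket string determines its skeleton, and other strings are never sentences. So ordinary queries about $[G]$, with parenthesis grammars as conjectures, are the same as structural queries about $G$. This gives a counterpart to Corollary 4 of [14].

**Corollary 7** *Theorems 5 and 6 hold for learning the languages of the grammars $[G]$, $G\in\mathcal G(n,s)$, from ordinary membership and equivalence queries, when conjectures are parenthesis grammars.*

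With arbitrary context-free conjectures, the addition table can be shortened by adding two vectors at a time. A different system of items shows that the exponent must still grow linearly with $d$. The *size* of a grammar is the total number of symbol occurrences in its productions.

**Theorem 8** *Fix $d\ge2$. There is $s=O(\log^9n)$ such that the following holds for all large $n$. Suppose an algorithm learns the languages of the grammars $[G]$, $G\in\mathcal G(n,s)$, from ordinary membership and equivalence queries, with arbitrary context-free grammars as conjectures. Then for some such grammar and some teacher, with probability $1-o(1)$, it asks more than $n^{\log n}$ queries or makes a conjecture of size at least $n^{d/50}$. Until this happens, all counter-examples have length $O(\log^6n)$.*

Proof. Put
$$\ell=\lfloor\log n\rfloor-2,\qquad D=d\ell,\qquad J=\lfloor D/2\rfloor,\qquad k=\lfloor D/20\rfloor.$$

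*A code.* We use the usual Gilbert–Varshamov argument. At most $2^{0.47D}$ vectors in $\mathbb Z_2^D$ have weight at most $D/10$. Let $P$ be a uniformly random $J\times D$ matrix over $\mathbb Z_2$. The probability that its kernel or its row space contains a nonzero vector of such weight is at most
$$2^{0.47D-J}+2^{J+0.47D-D}<1.$$
Fix a matrix for which neither does. Then:

* Changing at least one and fewer than $2k$ bits of a vector in $\ker P$ takes it out of $\ker P$.
* Any $k$ coordinates of a uniformly random vector in $\ker P$ are jointly uniform. Otherwise a nonzero vector of the row space would be supported on them.

*The items.* Identify $a$ with 0 and $b$ with 1. An item is a skeleton $\sigma(y_1,\dots,y_d)$ in which each $y_h$ is a comb consisting of $a$ followed by $\ell$ bits. Its value is $Px\in\mathbb Z_2^J$, where $x$ is the sequence of all $D$ bits.

Condition 1 is clear. For condition 2, use one state for each comb consisting of $a$ and between 1 and $\ell$ bits, one state for each possible lead, and a dead state. Thus $n_0\le n/2+J+2$.

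For condition 3, fix $j,j'$. Use a nonterminal for each child number $h$, each number of bits read in that child, and each pair of contributions of those bits to $(Px)[j]$ and $(Px)[j']$. Each has at most two productions. Another $4^d$ productions add the contributions of the $d$ children. Summing over $j,j'$ gives $s_0=O(\log^3n)$.

Put $w=J\lceil\log^2n\rceil$ and $R=16kJw$. By Proposition 2, every $T_c$ is the structural description of a grammar in $\mathcal G(n,s)$ with $s=O(\log^9n)$.

The bracket strings of all lists have the same length $m_0=O(\log^6n)$. They differ only at the $RD$ positions holding the bits of the items, which we call *data positions*. Let $L_*$ be the set of bracket strings of $T_*$.

The proof of Proposition 3 with $r=0$ applies unchanged to strings in place of skeletons. With $Q=\lfloor n^{\log n}\rfloor$, its failure probability is $o(1)$. It remains to show that any grammar $H$ agreeing with $L_*$ on strings of length $m_0$ has size at least $n^{d/50}$.

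*Pieces of derivation trees.* Split the productions of $H$ so that right-hand sides have length at most 2. The resulting number $N$ of useful nonterminals is at most the original size.

Consider all derivation trees of sentences of length $m_0$. A *piece* is either the subtree at an inner node, or the part of that subtree remaining when everything below one inner proper descendant is removed. Its *type* consists of the labels of these one or two nodes and the endpoints of their spans. There are at most $2N^2(m_0+1)^4$ types.

The terminals of a piece occupy at most two intervals. We call these terminals its *content*, and the number of data positions among them its *weight*. A piece can be replaced by any other piece of the same type without affecting the remaining positions. Pieces with no edge in common can be replaced independently. Call a type *rigid* if all its pieces have the same content.

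Suppose that $2N^2(m_0+1)^4<2^k$. Form a list from $R$ independent, uniformly random vectors of $\ker P$. Any $k$ of its data positions are jointly uniform. Hence it carries the content of a given rigid type of weight at least $k$ with probability at most $2^{-k}$. Some such list therefore carries none of these contents.

All items of this list have value 0, so its string is in $L_*$. Fix a derivation tree for it. No piece of weight at least $k$ in this tree has a rigid type.

*Finding many independent pieces.* Call a node *big* if at least $k$ data positions lie below it. The big nodes form a tree. Suppose it has $\mu$ leaves, and hence $\mu-1$ branching nodes. The subtree of the derivation at each of these $\mu$ leaves is a piece of weight in $[k,2k)$.

The big nodes with exactly one big child form fewer than $2\mu$ maximal paths. Each node on such a path contributes fewer than $k$ data positions through its other child. Cut each path greedily into pieces of weight in $[k,2k)$, leaving weight less than $k$ unused.

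If this gives $\pi\ge\mu$ pieces in all, then
$$RD\le2k\pi+2k\mu\le4k\pi.$$
Each piece meets the data positions of at most four items, and those of each item are met by at most $D$ pieces. A greedy choice therefore gives at least
$$\frac{\pi}{4D}\ge\frac{R}{16k}=Jw$$
pieces whose data positions lie in pairwise disjoint sets of items.

*Producing a heavy list.* For each chosen piece, select a replacement of the same type with different content. Performing this one replacement gives a sentence of length $m_0$, hence a member of $L_*$. So it changes only data positions, at least one and fewer than $2k$ of them. Every item it changes acquires a nonzero value.

Label the replacement with the least lead among the items it changes. Some $w$ replacements have the same label $j\le J$. Perform them together. They affect disjoint sets of items, so the resulting list has least lead $j$, attained at least $w$ times. Thus $H$ generates the bracket string of a heavy list, a contradiction.

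Consequently
$$2N^2(m_0+1)^4\ge2^k\ge\tfrac12(n/8)^{d/20}.$$
Since $m_0=O(\log^6n)$, we get $N\ge n^{d/50}$ for large $n$. Q.E.D.
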